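# Joint $H_\infty$/$L_1$-Synthesis of Linear Control Laws of Unrestricted Order Is EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

In [2], Ben-Tal, Boyd and Nemirovski observed that bounds on the peak-to-peak and $H_\infty$-gains of a stable discrete time linear system are convex constraints on a purified-output-based control law. They proposed to meet such bounds on the infinite horizon by solving ever larger convex programs. We determine the complexity of this task when the order of the law is free and the plant, the bounds (including one on the $\ell_1$-norm of the law) and the tolerance are given in binary. The task is EXPTIME-complete. Hence, with no unproved assumption, it admits no polynomial time algorithm.

Hardness holds for plants with one control, one measured output and four disturbances. For some $c>0$, the least $H_\infty$-gain compatible with a strictly feasible peak-to-peak bound cannot be approximated within the factor $2^{L^c}$ in time $2^{L^c}$, where $L$ is the size of the data. The hard plants have growing order and slow modes, and the tolerance on the peak-to-peak bound is exponentially small. Without the $H_\infty$ bound, the problem is in PSPACE.

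## 1 Introduction

Our subject is the time invariant plant

$$x_0=0,\qquad x_{t+1}=Ax_t+Bu_t+Rd_t,\qquad y_t=Cx_t+Dd_t \tag{1.1}$$

with state $x_t$, control $u_t$, disturbance $d_t$ and measured output $y_t$. As in [2], the controller runs the disturbance-free copy $\widehat x_0=0$, $\widehat x_{t+1}=A\widehat x_t+Bu_t$ of the plant and feeds back the *purified outputs* $v_t=y_t-C\widehat x_t$:

$$u_t=\sum_{s=0}^{t}H_sv_{t-s}. \tag{1.2}$$

The closed loop is affine in $H=(H_0,H_1,\dots)$. Section 4 of [2] exploits this to impose peak-to-peak ($L_1$) and $H_\infty$ specifications together. Once the order of the law and a time horizon are fixed, the design is an explicit convex program. For the infinite horizon, the authors enlarge the program until it is conclusive, and they warn that it may outgrow the solver first. We ask whether a better method could always avoid this growth.

A single $H_\infty$ bound is handled by Riccati equations [7], and $L_1$-synthesis is a linear program, in general an infinite one [6]. The convex approach to combining specifications is developed in [4], and convergent finite approximations of the joint problem are given in [8, 16]. Recent treatments work on a finite horizon [10] or with upper bounds on the gains [14]. The familiar hardness results of linear control [3], including the recent NP-hardness of static output feedback [12], concern nonconvex problems and depend on standard complexity conjectures. We know of no earlier result determining the complexity of the joint problem.

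We show that *the joint problem, although convex, provably requires exponential time.* The $L_1$ specification forces the impulse response of the controller to write out, one column at a time, the products of an exponentially large matrix with a nonnegative vector. The $H_\infty$ specification adds up the columns, and thereby tests an exponentially large system of linear equations.

Exponentially large programs are known to encode exponential time computations; see [11] for Markov decision processes. The usual encodings may double an error at every step, however, which is fatal when the tolerance has only polynomially many digits. We overcome this with the interactive proofs of Goldwasser, Kalai and Rothblum [9].

## 2 The synthesis problem and its complexity

Throughout, we work under

> **Assumption A** *The matrices in* (1.1) *are rational, and $A$ has spectral radius below 1.*

We identify a matrix sequence $Y=(Y_t)_{t\ge0}$ with $Y(\zeta)=\sum_tY_t\zeta^t$. The norm $\|Y\|_1$ is the sum of the moduli of all entries of all $Y_t$. For scalar $Y$, we put $\|Y\|_{H_\infty}=\max_{|\zeta|=1}|Y(\zeta)|$. A *law* is a sequence $H$ with $\|H\|_1<\infty$. It has *order* $k$ if $H_s=0$ for $s\ge k$.

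With $\mathcal P=\zeta(I-\zeta A)^{-1}R$, $\mathcal M=\zeta(I-\zeta A)^{-1}B$ and $\mathcal N=D+C\mathcal P$, the transfer functions from disturbances to states and controls are

$$\mathcal H_x=\mathcal P+\mathcal MH\mathcal N,\qquad \mathcal H_u=H\mathcal N .$$

We use two of the criteria of [2, Section 4]:

$$d2x[H]=\max_i\sum_j\|(\mathcal H_x)_{ij}\|_1,\qquad H_{\infty,u}[H]=\max_{i,j}\|(\mathcal H_u)_{ij}\|_{H_\infty}.$$

An *instance* consists of a plant and positive rationals $\lambda,\Gamma$ and $\epsilon\le1$. Its length in binary is denoted by $L$. The specifications and their relaxation are

$$d2x[H]\le1,\qquad H_{\infty,u}[H]\le\lambda,\qquad \|H\|_1\le\Gamma, \tag{2.3}$$

$$d2x[H]\le1+\epsilon,\qquad H_{\infty,u}[H]\le(1+\epsilon)\lambda,\qquad \|H\|_1\le\Gamma. \tag{2.4}$$

The *joint synthesis problem* is to distinguish instances where some law satisfies (2.3) from instances where no law satisfies (2.4). In between, either answer is allowed. The bound $\Gamma$ is needed only for our algorithm; it is not the source of the hardness.

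Recall that EXPTIME is the class of languages decidable in time $2^{\mathrm{poly}(|w|)}$ on input $w$.

**Theorem 1** *Let $\mathcal L\in$ EXPTIME. There is a polynomial time algorithm which, given a word $w$ and an integer $K\ge1$ in binary, produces an instance with $\dim u=\dim y=1$ and $\dim d=4$ such that*

*(i) some law of finite order has $d2x<1$;*

*(ii) if $w\in\mathcal L$, then some law of finite order satisfies* (2.3)*;*

*(iii) if $w\notin\mathcal L$, then every law with $d2x\le1+\epsilon$ has $H_{\infty,u}>K\lambda$.*

**Theorem 2** *For plants of any dimensions, one can in time $2^{\mathrm{poly}(L)}$ either find a law of finite order satisfying* (2.4) *or conclude correctly that no law satisfies* (2.3)*. If the $H_\infty$ bounds are deleted from* (2.3) *and* (2.4)*, the distinguishing problem is in PSPACE.*

Let $\mathrm{Opt}(\gamma)$ be the infimum of $H_{\infty,u}$ over laws of finite order with $d2x\le\gamma$.

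**Corollary** *The following hold, already for instances with $\dim u=\dim y=1$ and $\dim d=4$ that satisfy* (i)*.*

*(a) The joint synthesis problem is EXPTIME-complete.*

*(b) There is $c>0$ such that no deterministic algorithm with running time $O(2^{L^c})$ always returns a number between $2^{-L^c}\mathrm{Opt}(1+\epsilon)$ and $2^{L^c}\mathrm{Opt}(1)$.*

*(c) Unless PSPACE $=$ EXPTIME, no polynomial time algorithm converts an instance into a system of linear or bilinear matrix inequalities that is solvable whenever* (2.3) *is, and unsolvable whenever* (2.4) *is.*

**Proof.** Theorem 1 with $K=2$ and Theorem 2 give (a).

For (b), the time hierarchy theorem [1] provides $\mathcal L\in$ EXPTIME that is not decidable in time $2^{O(|w|)}$. Take $K=4^{|w|+1}$. There is $c>0$ with $L^c\le|w|$ for all long $w$. The returned number would be at most $2^{|w|}\lambda$ for $w\in\mathcal L$, and at least $2^{|w|+2}\lambda$ otherwise. This would decide $\mathcal L$ in time $2^{O(|w|)}$.

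Finally, (c) follows from (a), since the existential theory of the reals is in PSPACE [5]. □

Sections 3–5 prove Theorem 1, and Section 6 proves Theorem 2.

## 3 Linear equations that tolerate errors

We first express an exponential time computation by linear equations in nonnegative unknowns. The residual that certifies infeasibility must be only singly exponentially small.

**Proposition 1** *Let $\mathcal L\in$ EXPTIME. From $w$ one can compute in polynomial time a number $J=2^q\ge2$ and a Boolean circuit which, given $k,j\in\{0,\dots,J-1\}$, returns the entry $g_{kj}\in\{0,\pm1,\pm2\}$ of a $J\times J$ matrix $G$ such that*

*(a) if $w\in\mathcal L$, then $G\xi=0$ for some $\xi\in[0,1]^J$ with $\xi_0=1$;*

*(b) if $w\notin\mathcal L$, then $\|G\xi\|_\infty\ge\xi_0/J$ for all $\xi\ge0$.*

**Proof.** Step 1 specializes the protocol of [9], which rests on the sum-check method of [13]. We include it to keep the paper self-contained.

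**Step 1: A verifier with polynomial memory.** Fix a one-tape machine deciding $\mathcal L$. For a suitable $\nu=\mathrm{poly}(|w|)$, its run is a table $V_r(a)$, with $0\le r\le2^\nu$ and $a\in\mathbf Z/2^\nu\mathbf Z$, over a fixed alphabet $\Sigma$. The entries of $V_0$ are computable from $w$ in polynomial time, and

$$V_{r+1}(a)=\varphi(V_r(a-1),V_r(a),V_r(a+1))$$

for a fixed rule $\varphi$. We may assume that $V_{2^\nu}(0)$ is a designated symbol "no" exactly when $w\notin\mathcal L$.

Embed $\Sigma$ in the smallest field $\mathbf F$ of characteristic 2 with $|\mathbf F|\ge2^{\nu+1}\nu(3|\Sigma|+2)$. Interpolate $\varphi$ by a polynomial of degree less than $|\Sigma|$ in each argument. Identify addresses with $\{0,1\}^\nu$. Let $\widetilde V_r$ be the multilinear extension of $V_r$, and $W$ that of the indicator of the quadruples $(a,a-1,a,a+1)$. Then

$$\widetilde V_{r+1}(z)=\sum_{a,b,c\in\{0,1\}^\nu}W(z,a,b,c)\,\varphi\big(\widetilde V_r(a),\widetilde V_r(b),\widetilde V_r(c)\big), \tag{3.5}$$

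because both sides are multilinear in $z$ and agree on $\{0,1\}^\nu$.

The verifier holds one claim of the form $\widetilde V_{r+1}(z)=\alpha$, starting with $\widetilde V_{2^\nu}(0)=$ "no". It removes the $3\nu$ binary summations in (3.5) one at a time. In each round the prover sends a polynomial of degree at most $|\Sigma|$, alleged to be the remaining sum with the current variable left free. The verifier checks that its values at 0 and 1 add up to the claimed value. It then sets the variable to a uniformly random element of $\mathbf F$, and takes the value of the polynomial there as the new claimed value.

What remains is a claimed value of the summand at three points $a,b,c\in\mathbf F^\nu$. Let $\kappa:\mathbf F\to\mathbf F^\nu$ be the curve of degree at most 2 passing through them at three fixed parameter values. The prover sends a polynomial $Q$ of degree at most $2\nu$, alleged to be $\widetilde V_r\circ\kappa$. The verifier checks the claimed value using the three corresponding values of $Q$. It then draws a uniform $\omega\in\mathbf F$ and continues with the claim $\widetilde V_r(\kappa(\omega))=Q(\omega)$. It checks the final claim, about $\widetilde V_0$, directly. It accepts if no check fails.

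A truthful prover gets a true initial claim accepted with probability 1. A false claim passes a round only if the polynomial sent differs from the true one. The next claim is then true with probability at most the degree bound divided by $|\mathbf F|$. So a false initial claim is accepted with probability at most

$$2^\nu(3\nu|\Sigma|+2\nu)/|\mathbf F|\le1/2 .$$

The verifier needs only polynomial space. It discards old messages, constructs $\mathbf F$ by exhaustive search, and evaluates $W$ and $\widetilde V_0$ by exhaustive summation. It reads each message in full before tossing further coins, and the prover sees all coins.

**Step 2: The equations.** Implement the verifier as a Turing machine with a countdown of its steps. Let $\mathcal V$ be the set of all binary strings of the polynomial length needed to encode its configurations. Malformed strings and expired countdowns are declared rejecting.

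A vertex $v\in\mathcal V$ is accepting, or rejecting, or has two successors $v',v''$ with a smaller countdown. The successor is selected by a fair coin or by the prover; a deterministic step is a prover's step with $v'=v''$. The largest acceptance probability $\mathrm{val}(v)$ is, in these four cases, 1, 0, the average over the successors, or the maximum over them. At the initial vertex $o$, we have $\mathrm{val}(o)\le1/2$ if $w\in\mathcal L$, and $\mathrm{val}(o)=1$ otherwise.

With unknowns $\xi_0,\xi[v]$ and slacks $\sigma'[v],\sigma''[v],\sigma$, write

$$\begin{array}{ll}
\xi[v]-\xi_0=0 & (v\text{ accepting}),\\
2\xi[v]-\xi[v']-\xi[v'']=0 & (v\text{ a coin vertex}),\\
\xi[v]-\xi[v']-\sigma'[v]=0,\quad \xi[v]-\xi[v'']-\sigma''[v]=0 & (v\text{ a prover's vertex}),\\
\xi_0-2\xi[o]-\sigma=0.
\end{array}$$

Pad the matrix with zeros to size $J=4|\mathcal V|$. Computing an entry requires simulating one step of a Turing machine, so the circuit can be built in polynomial time.

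If $w\in\mathcal L$, take $\xi_0=1$ and $\xi[v]=\mathrm{val}(v)$. The resulting slacks lie in $[0,1]$, which proves (a).

For (b), we may assume $\xi_0=1$ by homogeneity. Let all unknowns be nonnegative and all residuals at most $\eta$ in modulus. Induction from the terminal vertices gives $\xi[v]\ge\mathrm{val}(v)-(p+1)\eta$, where $p<|\mathcal V|$ is the length of the longest path from $v$. The last equation then yields $1+\eta\ge2(1-|\mathcal V|\eta)$, so that $\eta\ge1/J$. □

## 4 Testing the equations by an $H_\infty$-gain

Suppose that consecutive blocks of length $J$ in an impulse response hold multiples of columns of $G$. Summing over residue classes modulo $J$ produces a vector $G\xi$, and these sums are bounded by the $H_\infty$-norm.

The difficulty is the converse. Take $G$ with rows $(1,-1)$ and $(0,0)$, take $\xi=(1,1)$, and list the columns alternately with damping $\rho^t$. The transfer function is $1/(1+\rho^2\zeta^2)$. It has a large peak at $\zeta=\imath$ even though $G\xi=0$. We remove such peaks by listing the columns in a pseudorandom order.

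Fix an integer $s\ge1$ and set

$$N=2^{qs+s},\qquad T=JN,\qquad \rho=1-1/T,$$

so that $1/4\le\rho^T\le1/2$. For $i\ge0$, write $i\bmod N=i'+2^{qs}i''$ with $0\le i'<2^{qs}$. Read the bits of $i'$ as a matrix $U\in\mathbf F_2^{q\times s}$ and those of $i''$ as a vector $b\in\mathbf F_2^s$. Define

$$j(i)=Ub\in\mathbf F_2^q\cong\{0,\dots,J-1\}.$$

A *profile* is a sequence $\pi_i\in[0,1]$, $i\ge0$, with $\pi_i=1$ whenever $j(i)=0$. It determines

$$f^\pi_{iJ+k}=g_{k,j(i)}\,\pi_i\quad(0\le k<J),\qquad F^\pi(\zeta)=\sum_{t\ge0}\rho^tf^\pi_t\zeta^t. \tag{4.6}$$

**Proposition 2** *(a) If $w\in\mathcal L$, some profile has $\|F^\pi\|_{H_\infty}\le4J^2N2^{-s/2}$.*

*(b) If $w\notin\mathcal L$, every profile has $\|F^\pi\|_{H_\infty}\ge N/(16J^2)$.*

**Proof.** (a) Take $\xi$ from Proposition 1(a) and put $\pi_i=\xi_{j(i)}$. For $|\zeta|=1$, let

$$G_j=\sum_kg_{kj}(\rho\zeta)^k,\qquad \omega=(\rho\zeta)^J,\qquad E_\chi=\sum_{i\ge0}(-1)^{\chi^Tj(i)}\omega^i\quad(\chi\in\mathbf F_2^q).$$

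Expanding the indicator of $j(i)=j$ in characters gives

$$F^\pi(\zeta)=\frac1J\sum_\chi E_\chi\sum_j(-1)^{\chi^Tj}\xi_jG_j. \tag{4.7}$$

The term $\chi=0$ vanishes, because $\sum_j\xi_jG_j=\sum_k(G\xi)_k(\rho\zeta)^k=0$.

For $\chi\ne0$ we use the standard bound for inner product matrices (Lindsey's lemma). By periodicity,

$$E_\chi=\frac1{1-\omega^N}\sum_{U,b}(-1)^{\chi^TUb}\,\omega^{i'}\,\omega^{2^{qs}i''}.$$

The $2^{qs}\times2^s$ matrix with entries $(-1)^{\chi^TUb}$ has orthogonal columns, so its spectral norm is $2^{qs/2}$. The two vectors of powers of $\omega$ have Euclidean norms at most $2^{qs/2}$ and $2^{s/2}$. Since $|\omega^N|=\rho^T\le1/2$, we obtain $|E_\chi|\le2N2^{-s/2}$. The inner sum in (4.7) has modulus at most $2J^2$, and (a) follows.

(b) Put $\bar\xi_j=\sum_{i:\,j(i)=j}\rho^{iJ}\pi_i\ge0$. For $0\le k<J$,

$$\frac1J\sum_{\zeta^J=1}\zeta^{-k}F^\pi(\zeta)=\rho^k(G\bar\xi)_k .$$

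Hence $\|F^\pi\|_{H_\infty}\ge\frac14\|G\bar\xi\|_\infty\ge\bar\xi_0/(4J)$. For each $b$, the kernel of $U\mapsto Ub$ contains at least the fraction $1/J$ of all matrices. Thus at least $N/J$ indices $i<N$ have $j(i)=0$, and $\bar\xi_0\ge\rho^TN/J\ge N/(4J)$. □

## 5 Writing the equations by an $L_1$-gain

### 5.1 Time invariant inequalities

Consider sequences $z_t\in\mathbf R^m$, $t\ge0$, with $z_{-1}=0$. Their coordinates $z^0,\dots,z^{m-1}$ are called *channels*. We subject them to inequalities

$$\alpha_e^Tz_t+\widetilde\alpha_e^Tz_{t-1}+\beta_e\ge0,\qquad 0\le e<\ell,\quad t\ge0. \tag{5.8}$$

Let $\delta_t$ be the sum of the violations of these $\ell$ inequalities at time $t$. Put $\mathrm{def}(z)=\sum_t\rho^t\delta_t$, and write $\|a\|_\rho=\sum_t\rho^t|a_t|$ for a scalar sequence $a$.

**Proposition 3** *In time polynomial in $|w|$ and $s$, one can build a system* (5.8) *with integer coefficients and $|\beta_e|\le2$ such that*

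*(a) for every profile $\pi$ there is a solution with $\|z_t\|_\infty\le2$ for all $t$ and $z^0=f^\pi$;*

*(b) for every bounded sequence $z$ there is a profile $\pi$ with*

$$\|z^0-f^\pi\|_\rho\le\Omega\,\mathrm{def}(z),\qquad \Omega=80J(3T)^m .$$

**Proof.** Equations are written as pairs of inequalities. We use the usual relaxations of product and exclusive or:

$$\begin{array}{ll}
c=a\cdot b:& c\ge0,\quad c\le a,\quad c\le b,\quad c\ge a+b-1;\\
c=a\oplus b:& c\ge a-b,\quad c\ge b-a,\quad c\le a+b,\quad c\le2-a-b.
\end{array}$$

Suppose they hold up to a violation $\delta$, and let $a^*,b^*\in\{0,1\}$. Checking the cases gives, respectively,

$$|c-a^*b|\le|a-a^*|+\delta,\qquad |c-(a^*\oplus b^*)|\le|a-a^*|+|b-b^*|+\delta. \tag{5.9}$$

*Boolean channels.* Build a binary counter by

$$c^0_t=1,\qquad b^l_t=b^l_{t-1}\oplus c^l_{t-1},\qquad c^{l+1}_t=b^l_t\cdot c^l_t\qquad(0\le l<\log_2T).$$

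In an exact solution, $b^l_t$ is the $l$-th bit of $t$. Write $t=iJ+k$. A circuit of polynomial size computes from these bits the indicators

$$\mathrm{start}_t=[k=0],\qquad \mathrm{pin}_t=[j(i)=0],\qquad \mathrm{ind}^\sigma_t=[g_{k,j(i)}=\sigma]\quad(\sigma=\pm1,\pm2).$$

Give each gate of this circuit a channel, using products for AND and $c=1-a$ for NOT. A star will denote the intended value of a Boolean channel.

*Real channels.* Add channels $a$, $a^\sigma$ and $z^0$, subject to

$$0\le a_t\le1,\qquad a_t\ge\mathrm{pin}_t,\qquad |a_t-a_{t-1}|\le\mathrm{start}_t,$$

$$a^\sigma_t=\mathrm{ind}^\sigma_t\cdot a_t,\qquad z^0_t=\sum_\sigma\sigma a_t^\sigma .$$

Taking $a_{iJ+k}=\pi_i$ and the intended Boolean values proves (a).

For (b), let $\eta=\mathrm{def}(z)$. The error of a Boolean channel $c$ is $\mathrm{err}(c)=\|c-c^*\|_\rho$, which is finite. By (5.9), the error of a gate is at most $\eta$ plus the errors of its inputs. For the counter bits, (5.9) gives

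$$\mathrm{err}(b^l)\le\rho\,\big(\mathrm{err}(b^l)+\mathrm{err}(c^l)\big)+\eta,\qquad\text{whence}\qquad \mathrm{err}(b^l)\le T\big(\mathrm{err}(c^l)+\eta\big).$$

Induction in the order $c^0,b^0,c^1,b^1,\dots$, followed by the gates, bounds every Boolean error by $E=(3T)^m\eta$.

Set $\pi_i=1$ if $j(i)=0$. Otherwise let $\pi_i$ be the point of $[0,1]$ nearest to $a_{iJ}$. The constraints on $a$ imply, for $0\le k<J$,

$$|a_{iJ+k}-\pi_i|\le\sum_{t=iJ}^{iJ+J-1}\big(|\mathrm{pin}_t-\mathrm{pin}^*_t|+|\mathrm{start}_t-\mathrm{start}^*_t|+\delta_t\big).$$

Within a block, the weights $\rho^t$ differ by a factor of at most 4. Therefore

$$\sum_{i,k}\rho^{iJ+k}|a_{iJ+k}-\pi_i|\le4J(2E+\eta)\le12JE .$$

By (5.9), each $a^\sigma$ is within $12JE+E+\eta\le13JE$ of the sequence $(\mathrm{ind}^\sigma)^*_{iJ+k}\,\pi_i$ in the norm $\|\cdot\|_\rho$. Since $\sum_\sigma|\sigma|=6$, we get $\|z^0-f^\pi\|_\rho\le78JE+\eta\le\Omega\eta$. □

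### 5.2 The plant: proof of Theorem 1

Let $s$ be the least integer with $2^{s/2}\ge512J^4K$, and put

$$\lambda=\frac N{32J^2K}.$$

By Proposition 2, some profile has $\|F^\pi\|_{H_\infty}\le\lambda/4$ if $w\in\mathcal L$. Every profile has $\|F^\pi\|_{H_\infty}\ge2K\lambda$ if $w\notin\mathcal L$.

**Step 1: Packing the channels into one sequence.** Let $P=(m+1)\ell$. Give channel 0 the amplitude $\theta_0=1$, and the other channels the amplitude $\theta_l=\lambda/(8mT)<1$. A scalar sequence $h$ *encodes* $z$ if

$$h_{tP+l\ell}=\theta_l\,\rho^tz^l_t\qquad(t\ge0,\ 0\le l<m)$$

and all other terms of $h$ vanish. If moreover $\|z_t\|_\infty\le2$ for all $t$, then

$$\|h\|_1\le2mT,\qquad \Big\|h(\zeta)-\sum_t\rho^tz^0_t\zeta^{tP}\Big\|_1\le\lambda/4. \tag{5.10}$$

Define a finite filter $\widetilde n$ by

$$\widetilde n_{(m-l)\ell+e}=\frac{(\alpha_e)_l}{\theta_l},\qquad \widetilde n_{P+(m-l)\ell+e}=\frac{\rho\,(\widetilde\alpha_e)_l}{\theta_l}\qquad(0\le l<m,\ 0\le e<\ell),$$

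with all other taps zero. The listed indices are distinct and less than $2P$. Put $Z=\max(1,\|\widetilde n\|_1)$ and $n=\widetilde n/Z$, so that $\|n\|_1\le1$.

An encoding is supported on multiples of $\ell$. At time $tP+m\ell+e$, therefore, only taps congruent to $e$ modulo $\ell$ contribute, and

$$(n*h)_{tP+m\ell+e}=\frac{\rho^t}{Z}\big(\alpha_e^Tz_t+\widetilde\alpha_e^Tz_{t-1}\big). \tag{5.11}$$

**Step 2: Envelopes.** Define sequences $p^1\le p^2$ and $p^3\le p^4$ at time $tP+r$, $0\le r<P$, as follows:

- $p^2=8\rho^t$;
- $p^1=-\beta_e\rho^t/Z$ if $r=m\ell+e$ with $0\le e<\ell$, and $p^1=-8\rho^t$ otherwise;
- $p^4=-p^3=2\theta_l\rho^t$ if $r=l\ell$ with $l<m$, and $p^3=p^4=0$ otherwise.

Thus $p^3\le h\le p^4$ says exactly that $h$ encodes a sequence with $\|z_t\|_\infty\le2$ for all $t$. In that case $|(n*h)_{tP+r}|\le2\rho^{t-2}\le8\rho^t$. By (5.11), the further condition $p^1\le n*h\le p^2$ is then equivalent to (5.8).

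For $a\le b$ and real $x$, we have $|x-a|+|x-b|=b-a+2\,\mathrm{dist}(x,[a,b])$. Consequently,

$$\Phi(h):=\|p^1-n*h\|_1+\|p^2-n*h\|_1+\|p^3-h\|_1+\|p^4-h\|_1=\Phi_0+2\Delta(h). \tag{5.12}$$

Here $\Phi_0=\|p^2-p^1\|_1+\|p^4-p^3\|_1$ and

$$\Delta(h)=\sum_t\mathrm{dist}\big((n*h)_t,[p^1_t,p^2_t]\big)+\sum_t\mathrm{dist}\big(h_t,[p^3_t,p^4_t]\big).$$

Since $p^j_{t+P}=\rho p^j_t$, the number $\Phi_0$ is $T$ times an explicit finite sum. Set

$$\eta=\frac\lambda{4\Omega Z},\qquad \gamma=\Phi_0+\eta,\qquad \epsilon=\frac\eta\gamma,\qquad \Gamma=2mT.$$

**Step 3: Realization.** The plant is

$$y_t=\big(n*(d^1+d^2)\big)_t+d^3_t+d^4_t,\qquad x^1_{t+1}=\frac1\gamma\Big(\sum_{j=1}^4(p^j*d^j)_t-u_t\Big). \tag{5.13}$$

The filter $n$ is realized by a shift register. The filter $p^j$ is realized by

$$\psi^j_t=\rho\psi^j_{t-P}+d^j_t,\qquad (p^j*d^j)_t=\sum_{r<P}p^j_r\psi^j_{t-r},$$

with the last $P$ values of $\psi^j$ as states. We store all these auxiliary states multiplied by $1/(2T)$. They do not depend on the control, and their peak-to-peak gains are at most $1/2$.

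The plant has $O(P)$ states and spectral radius $\rho^{1/P}<1$. All its data have polynomial length and are computable in polynomial time. The control does not affect $y$, so $v=y$. For the scalar law $H=h$, the gain from $d$ to $x^1$ is $\Phi(h)/\gamma$, and $\mathcal H_u=h\cdot(n,n,1,1)$. Hence

$$\Phi(h)/\gamma\le d2x[h]\le\max\{\Phi(h)/\gamma,\,1/2\},\qquad H_{\infty,u}[h]=\|h\|_{H_\infty}. \tag{5.14}$$

**Step 4: Verification.** Take any profile $\pi$, and encode the solution given by Proposition 3(a). The resulting $h$ has $\Delta(h)=0$. Cutting off a tail of $\ell_1$-norm less than $\eta/4$ gives a law of finite order with $\Phi<\gamma$. This proves (i).

If $w\in\mathcal L$, use the profile with $\|F^\pi\|_{H_\infty}\le\lambda/4$. The substitution $\zeta\mapsto\zeta^P$ preserves the $H_\infty$-norm. By (5.10), the truncated law has $\ell_1$-norm at most $\Gamma$ and $H_\infty$-norm at most $\lambda/4+\lambda/4+\eta/4<\lambda$. This proves (ii).

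Now let $w\notin\mathcal L$ and $d2x[h]\le1+\epsilon$. By (5.12) and (5.14), $\Delta(h)\le\eta$. Let $h'$ be the termwise projection of $h$ onto $[p^3,p^4]$. Then $\|h-h'\|_1\le\eta$, and $\|n\|_1\le1$ implies $\Delta(h')\le\Delta(h)\le\eta$.

The sequence $h'$ encodes some $z$ with $\|z_t\|_\infty\le2$, and (5.11) gives $\mathrm{def}(z)\le Z\eta$. By Proposition 3(b), some profile satisfies $\|z^0-f^\pi\|_\rho\le\Omega Z\eta=\lambda/4$. Using (5.10), we conclude that

$$\|h\|_{H_\infty}\ge\|F^\pi\|_{H_\infty}-\frac\lambda4-\frac\lambda4-\eta\ge2K\lambda-\frac{3\lambda}4>K\lambda .$$

This proves (iii). □

### 5.3 Time varying laws

The finite-horizon adjustments of [2], and indeed arbitrary causal linear laws, do not escape (iii). The reason is a standard averaging argument, cf. [15].

Suppose that $u_t=\sum_{s\le t}H_{t,s}y_{t-s}$ gives the plant (5.13) a peak-to-peak gain of at most $1+\epsilon$ from $d$ to $x$. The coefficients $H_{t,s}$ are then bounded. Let $h_s$ be a Banach limit of $H_{t,s}$ as $t\to\infty$.

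Every finite partial sum of $\Phi(h)$ is at most $(1+\epsilon)\gamma$, by convexity. So $h$ is a law with $d2x[h]\le1+\epsilon$. Testing on translates of finitely supported signals shows that $\|h\|_{H_\infty}$ is at most the induced $\ell_2$-gain of the original law from $d^3$ to $u$. For $w\notin\mathcal L$, that gain therefore exceeds $K\lambda$.

## 6 Upper bounds

**Proof of Theorem 2.** The solution of $X-A^TXA=I$ is rational and has polynomial length. With $\kappa=1+\mathrm{Tr}\,X$, we have $I\preceq X\preceq\kappa I$ and $A^TXA\preceq(1-1/\kappa)X$. Thus the spectral norm satisfies $\|A^t\|^2\le\kappa(1-1/\kappa)^t$.

We can therefore compute $\Lambda=2^{\mathrm{poly}(L)}\ge1$ such that $\sum_t(1+t)\|Y_t\|_1\le\Lambda$ for $Y=\mathcal P,\mathcal M,\mathcal N$ and for $Y_t=A^t$. Put $\delta=\epsilon\min(1,\lambda)/4$.

**Step 1: Exponential order suffices.** Let $H$ satisfy (2.3), and write $Y^r(\zeta)=Y(r\zeta)$ for $0<r<1$. This substitution increases neither $\ell_1$-norms nor $H_\infty$-norms. It changes each of $\mathcal P,\mathcal M,\mathcal N$ by at most $(1-r)\Lambda$ in $\|\cdot\|_1$.

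Hence the closed loop maps of the law $H^r$ are within $(1-r)(\Lambda+2\Lambda^2\Gamma)$ of $\mathcal H_x^r$ and $\mathcal H_u^r$. Truncating $H^r$ to order $k$ changes them by at most a further $r^k\Lambda^2\Gamma$. Choosing first $r$ and then $k=2^{\mathrm{poly}(L)}$, we obtain a law of order $k$ with

$$d2x\le1+\delta,\qquad H_{\infty,u}\le\lambda+\delta,\qquad \|H\|_1\le\Gamma. \tag{6.15}$$

**Step 2: A linear program.** For every law of order $k$ with $\|H\|_1\le\Gamma$, both closed loop maps $Y$ satisfy

$$\sum_tt\,\|Y_t\|_1\le\Lambda':=\Lambda+(k+2)\Lambda^2\Gamma .$$

So keeping only the terms with $t\le\Lambda'/\delta$ underestimates $d2x$ by at most $\delta$.

The entries of $\mathcal H_u$ are bounded by $\Lambda\Gamma$ and are $\Lambda'$-Lipschitz on the unit circle. Take a $\delta/(\Lambda'+\Lambda\Gamma)$-net of rational points of the circle. The maximum of $\mathrm{Re}\,\big(c\,\mathcal H_u(\zeta)_{ij}\big)$, over $i,j$ and over $c,\zeta$ in the net, underestimates $H_{\infty,u}$ by at most $\delta$.

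With these two underestimates, (6.15) becomes a linear program of length $2^{\mathrm{poly}(L)}$, which can be solved in time polynomial in that length. Any solution satisfies (2.4). If there is none, then (2.3) is infeasible by Step 1.

**Step 3: The $L_1$ bound alone.** Guess $H_0,\dots,H_{k-1}$ one at a time, with polynomially many digits. The coefficients $Y_t$ of $\mathcal H_u$ and $X_t$ of $\mathcal H_x$ obey

$$S_{t+1}=S_tA+H_tC,\qquad Y_t=H_tD+S_tR,\qquad X_{t+1}=AX_t+BY_t+[t=0]\,R,$$

with $S_0=0$ and $X_0=0$. Run these recurrences in fixed precision for $\max(k,\Lambda'/\delta)$ steps, accumulating $\|H\|_1$ and the row sums that define $d2x$. Accept if $\|H\|_1\le\Gamma$ and the row sums are at most $1+2\delta$.

Both the number of steps and the amplification of each rounding error are at most $2^{\mathrm{poly}(L)}$. Polynomially many digits therefore keep the total error below $\delta$, including the error of rounding a law from Step 1 toward zero. If the exact specifications are feasible, some guess is accepted. Any accepted guess has $d2x\le1+4\delta\le1+\epsilon$. The procedure uses polynomial space, and Savitch's theorem [1] makes it deterministic. □

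Thus the scheme of [2], run with a suitable exponential order and horizon, belongs to the best possible complexity class. Unless PSPACE $=$ EXPTIME, one scalar $H_\infty$ bound makes the problem strictly harder than $L_1$-synthesis alone. Our construction uses a growing number of states and an exponentially small $\epsilon$. We do not know whether EXPTIME-hardness persists for a fixed plant order, for a fixed $\epsilon$, or for nonlinear control laws.

## References

[1] Arora, S., Barak, B., *Computational Complexity: A Modern Approach*, Cambridge University Press, 2009.

[2] Ben-Tal, A., Boyd, S., Nemirovski, A., "Control of Uncertainty-Affected Discrete Time Linear Systems via Convex Programming", manuscript, November 2005.

[3] Blondel, V.D., Tsitsiklis, J.N., "A survey of computational complexity results in systems and control", *Automatica* **36** (2000), 1249–1274.

[4] Boyd, S., Barratt, C., *Linear Controller Design: Limits of Performance*, Prentice Hall, 1991.

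[5] Canny, J., "Some algebraic and geometric computations in PSPACE", *Proc. 20th ACM Symposium on Theory of Computing* (1988), 460–467.

[6] Dahleh, M.A., Diaz-Bobillo, I.J., *Control of Uncertain Systems: A Linear Programming Approach*, Prentice Hall, 1995.

[7] Doyle, J.C., Glover, K., Khargonekar, P.P., Francis, B.A., "State-space solutions to standard $H_2$ and $H_\infty$ control problems", *IEEE Transactions on Automatic Control* **34** (1989), 831–847.

[8] Elia, N., Dahleh, M.A., "Controller design with multiple objectives", *IEEE Transactions on Automatic Control* **42** (1997), 596–613.

[9] Goldwasser, S., Kalai, Y.T., Rothblum, G.N., "Delegating computation: interactive proofs for muggles", *Journal of the ACM* **62** (2015), Article 27.

[10] Juditsky, A., Kotsalis, G., Nemirovski, A., "Tight Computationally Efficient Approximation of Matrix Norms with Applications", arXiv:2110.04389.

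[11] Littman, M.L., "Probabilistic propositional planning: representations and complexity", *Proc. AAAI-97* (1997), 748–754.

[12] Löfberg, J., "Static output-feedback stabilization is NP-hard", arXiv:2609.16886.

[13] Lund, C., Fortnow, L., Karloff, H., Nisan, N., "Algebraic methods for interactive proof systems", *Journal of the ACM* **39** (1992), 859–868.

[14] Schwenkel, L., Köhler, J., Müller, M.A., Scherer, C.W., Allgöwer, F., "Multi-objective robust controller synthesis with integral quadratic constraints in discrete-time", arXiv:2503.22429.

[15] Shamma, J.S., Dahleh, M.A., "Time-varying versus time-invariant compensation for rejection of persistent bounded disturbances and robust stabilization", *IEEE Transactions on Automatic Control* **36** (1991), 838–847.

[16] Sznaier, M., Bu, J., "Mixed $\ell_1/H_\infty$ control of MIMO systems via convex optimization", *IEEE Transactions on Automatic Control* **43** (1998), 1229–1241.
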